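# The Sweet Spot of Hybrid Consensus ADMM with Distance-Priced Links

Claude

*Autonomous unpublished manuscript*

*Abstract*—Hybrid consensus ADMM (H-CADMM) was proposed as a way to balance communication per iteration against the number of iterations. This paper locates the best balance for the unweighted method with a constant penalty. Each link to a fusion center is charged its length, and speed is measured by the worst-case number of iterations that halves the primal-dual error for costs with condition number $\kappa_F$. We determine the least total communication on every network, up to the square root of a doubly logarithmic factor. On a line of $N$ nodes that factor is necessary: the optimum is $\Theta(\sqrt{\kappa_F}\,N^{3/2}\sqrt{\log\log N})$, whereas centralized and decentralized ADMM both pay $\Theta(\sqrt{\kappa_F}\,N^2)$. On square grids whose side is a power of two, the factor disappears. The trade-off on the line is a staircase. If the links may total $c$ times the length of the line, for fixed $c\ge1$, the best iteration count is of order $\sqrt{\kappa_F}\,N^{2^{j-1}/(2^j-1)}$ with $j=\lfloor c\rfloor$.

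## I. INTRODUCTION

Networked agents that minimize a sum of private costs can run the alternating direction method of multipliers (ADMM) in two classical ways. In centralized consensus ADMM (C-CADMM), all of them report to one fusion center (FC). Few iterations are needed, but messages travel far. In decentralized consensus ADMM (D-CADMM), messages travel one hop, and the iterations multiply as the network stretches.

Ma, Nikolakopoulos and Giannakis [10] placed both methods in one family, H-CADMM, which runs on any hypergraph of local FCs. They proved linear convergence, and their experiments indicated a "sweet spot" between the cost of the connections and the acceleration obtained. Their work leaves open how much the best hypergraph can save, and what it looks like.

These questions require a price for connections. If all links cost the same, C-CADMM is optimal within a constant factor. A distant FC becomes expensive when a link costs its length, for example in cable or in relayed hops. We adopt this price and optimize over all hypergraphs.

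### A. Our Contributions

All results concern the unweighted recursion of [10] with a tuned constant penalty, smooth strongly convex costs, and separately charged links. Total communication is the total link length multiplied by the worst-case halving time of the error.

(i) For every finite metric, we find the best iteration count within a constant factor, provided the length budget exceeds a minimum spanning tree by a doubly logarithmic factor (Theorem 1).

(ii) On the line, we find it for every fixed multiple $c\ge1$ of the spanning tree. The exponent of $N$ drops through $1,\frac23,\frac47,\frac8{15},\dots$ at integer values of $c$, and is constant in between (Theorem 2).

(iii) We determine the least total communication for every metric up to a $\sqrt{\log\log}$ factor. For Euclidean, tree and grid metrics, it is, up to that factor, $\sqrt{\kappa_F}$ times the *geometric mean* of the shortest spanning tree and the shortest star. Neither of the two general bounds can be improved (Theorem 3).

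(iv) On the line, neither the in-network acceleration of [10] nor adding a bounded number of dedicated FCs to D-CADMM saves more than a constant factor (Proposition 1). A hierarchy with about $\log\log N$ levels attains the optimum.

### B. Related Work

Linear rates of consensus ADMM on a given topology appear in [5], [10], [11], [16], and a weighted H-CADMM is analyzed in [9]. Recent papers study ADMM over hierarchies [12] and its settling time on communication trees [18]. A square-root dependence on the spectral gap is known for accelerated dual methods [15], and for ADMM on a quadratic consensus problem [4]. Our Lemma 1 is a bound of this kind and serves as a tool. Its proof uses the cross-term device of hypocoercivity [3].

For average consensus, topology design under a link budget is posed as a mixed-integer semidefinite program in [14]. Long-range and hierarchical exchanges are known to reduce the cost of gossip [1], [13]. Those protocols differ from the fixed recursion studied here.

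Two combinatorial works are closest to ours. Juvan and Mohar [6] showed that a graph on $\{1,\dots,N\}$ with total edge length $W$ has algebraic connectivity at most $6W/(N^2-1)$. Theorem 1(a) is their argument in a general metric, expressed through a variance program of the type in [17]. For $W=c(N-1)$ with $c$ fixed, our proofs replace their order $1/N$ by the exact order $N^{-1-1/(2^{\lfloor c\rfloor}-1)}$.

Dinitz, Elkin and Solomon [2] found the trade-off between the length of a network and its hop radius. We follow them in reducing a metric to the line and counting the edges that pass over each position. The spectral objective leads to a different hierarchy and different exponents. Our rounding step applies the theorem of [7], with an extra coordinate for the cost as in [8].

### C. Outline and Notation

Section II sets up the model, and Section III relates iterations to eigenvalues. Section IV builds the hierarchy, Section V establishes the trade-offs, and Section VI concludes. Longer proofs are in the appendices.

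**Notation.** Bold letters denote vectors and matrices, and $\boldsymbol\Pi$ is the orthogonal projector onto $\mathbf 1^\perp$. For a pair $e=\{i,i'\}$, the vector $\mathbf b_e$ is the difference of the $i$-th and $i'$-th unit vectors. Logarithms are binary. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## II. PRELIMINARIES

Nodes $1,\dots,N$, with $N\ge2$, minimize $\sum_i f_i(x)$.

**Assumption 1** (Link prices). A link between $i$ and $i'$ costs $\ell(i,i')$, where $\ell$ is a metric.

**Assumption 2** (Local costs). Each $f_i$ is $\sigma$-strongly convex and has an $L$-Lipschitz gradient. The constants are common to all nodes, and $\kappa_F:=L/\sigma$.

Both assumptions hold throughout. On the line and the grid, $\ell$ is the hop distance. We take $x$ scalar. For vector variables, the upper bounds follow by taking Kronecker products with the identity, and the lower bounds by using one coordinate.

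### A. Hybrid consensus ADMM

A *design* $\mathcal H$ is a connected hypergraph on the nodes, with one FC per hyperedge. Hyperedges have at least two members and may be repeated. Let $\mathbf C$ be the incidence matrix, and let $\mathbf D$ and $\mathbf E$ be the diagonal matrices of node degrees and hyperedge sizes. Put $\mathbf S:=\mathbf C\mathbf E^{-1}\mathbf C^\top$ and $\mathcal L:=\mathbf D-\mathbf S$. Then

$$\mathbf x^\top\mathcal L\mathbf x=\sum_{\mathcal E\in\mathcal H}\min_z\sum_{i\in\mathcal E}(x_i-z)^2. \tag{1}$$

As in [10], $\Lambda$ is the largest eigenvalue of $\mathbf S$, $\lambda$ is the second smallest eigenvalue of $\mathcal L$, and $\kappa_G:=\Lambda/\lambda$. The average and maximum node degrees are $\bar d\ge1$ and $d_{\max}$. Both $\Lambda$ and $\lambda$ are at most $d_{\max}$.

Let $F(\mathbf x):=\sum_if_i(x_i)$. After the FC variables are eliminated, H-CADMM with penalty $\rho>0$ reads

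$$\nabla F(\mathbf x^{k+1})+\rho\mathbf D\mathbf x^{k+1}=\rho\mathbf S\mathbf x^k-\mathbf y^k,\qquad \mathbf y^{k+1}=\mathbf y^k+\rho\mathcal L\mathbf x^{k+1}, \tag{2}$$

where $\mathbf 1^\top\mathbf y^0=0$. Its fixed point consists of the consensus minimizer $\mathbf x^\star$ and $\mathbf y^\star=-\nabla F(\mathbf x^\star)$. With $\mathbf Q:=\mathcal L^{1/2}$ and its pseudoinverse $\mathbf Q^+$, define

$$\mathbf u^k:=\mathbf x^k-\mathbf x^\star,\qquad \mathbf v^k:=\rho^{-1}\mathbf Q^+(\mathbf y^k-\mathbf y^\star),\qquad V_k:=\|\mathbf u^k\|_{\mathbf S}^2+\|\mathbf v^k\|^2 .$$

Thus $\sqrt{V_k}$ is the G-norm error used in [10].

### B. Cost of a design

The *halving time* $K(\mathcal H)$ is the least $k$ for which some $\rho$ guarantees $V_k\le V_0/4$, for all admissible costs and initializations. Reducing the error by a factor $\epsilon$ then takes at most $K\lceil\log(1/\epsilon)\rceil$ iterations.

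Each FC is located at a node, its *host*, and is linked to each of its members. With the best hosts, the *length* of the design is

$$W(\mathcal H):=\sum_{\mathcal E\in\mathcal H}\min_p\sum_{i\in\mathcal E}\ell(i,p).$$

A two-member hyperedge $e$ costs the distance $\ell_e$ between its members. The *total communication* is $W(\mathcal H)K(\mathcal H)$.

The links of positive length form a connected multigraph of length $W$. Choosing $z$ in (1) to be the value at the host gives

$$\mathbf x^\top\mathcal L\mathbf x\le\sum_{\text{links }e}(\mathbf b_e^\top\mathbf x)^2. \tag{3}$$

We use three parameters of the metric. The first is the length $W_T$ of a minimum spanning tree. The second is $W_S:=\min_p\sum_i\ell(i,p)$, the length of the shortest star, and hence of C-CADMM. The third is the value of a semidefinite program over vectors $\boldsymbol\phi_i\in\mathbb R^N$:

$$\Phi:=\max\Big\{\sum_i\|\boldsymbol\phi_i\|^2:\ \sum_i\boldsymbol\phi_i=\mathbf 0,\ \ \|\boldsymbol\phi_i-\boldsymbol\phi_{i'}\|^2\le\ell(i,i')\ \ \forall i,i'\Big\}. \tag{4}$$

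Appendix B shows that

$$W_T/2\le\Phi\le W_S,\qquad\text{and}\qquad \Phi\ge W_S/2\ \text{ if }\sqrt\ell\text{ is a Euclidean metric}. \tag{5}$$

The last condition is known as negative type. It holds for Euclidean distances, trees and grids. We write

$$\chi:=\Phi/W_T\ge\tfrac12,\qquad J:=\log\log(8\chi)\ge1.$$

## III. CONVERGENCE RATE ANALYSIS

The bound in [10] scales as $\sqrt{\kappa_F}\,\kappa_G$ iterations. Optimizing over designs requires a sharper bound and a converse.

**Lemma 1.** *Every design satisfies*

$$\tfrac12\sqrt{\kappa_F\,\bar d/\lambda}\ \le\ K(\mathcal H)\ \le\ 16\sqrt{\kappa_F\kappa_G}+5. \tag{6}$$

*The upper bound holds with $\rho=\frac12\sqrt{\sigma L/(\Lambda\lambda)}$. Moreover, if $\kappa_F\ge2d_{\max}$, then for every $\rho$ there are admissible quadratic costs and an initialization for which $\mathbf u^k=(1+\delta)^{-k}\mathbf u^0\neq\mathbf 0$, with $0<\delta\le\sqrt{2\lambda/\kappa_F}$.*

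*Proof.* See Appendix A. $\square$

For designs of bounded degree, (6) gives $K\asymp\sqrt{\kappa_F/\lambda}$. Also, $\lambda\le\operatorname{tr}\mathcal L/(N-1)\le2\bar d$, so every design has

$$K\gtrsim\sqrt{\kappa_F}. \tag{7}$$

*Remark 1.* The lower bounds on iterations in Theorems 1(a), 2(b) and 3 follow from upper bounds on $\lambda$. Among designs with $d_{\max}\le\kappa_F/2$, they therefore also apply, up to constants, to the asymptotic time constant $1/\delta$ of $\|\mathbf x^k-\mathbf x^\star\|$. That quantity does not depend on the choice of norm.

## IV. HIERARCHICAL DESIGNS

Our designs split the nodes into clusters. A tree connects each cluster to a root, and a backbone connects the roots. Each tree edge is a two-member hyperedge, so it contributes $\frac12(\mathbf b_e^\top\mathbf x)^2$ to (1).

### A. Iterated combs

Define

$$\gamma_j:=\frac{2^j}{2^j-1},\qquad\text{so that}\qquad(2-\gamma_j)\gamma_{j-1}=\gamma_j\quad(j\ge2). \tag{8}$$

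A *gap* is the space between two consecutive points of an ordered set. An edge *crosses* the gaps between its endpoints.

---

**Algorithm 1:** Comb$(n,j)$

**Input:** ordered points $1,\dots,n$ and depth $j\ge1$

1. If $j=1$, return the path $1,2,\dots,n$.
2. Split the points into consecutive blocks of size $b=\lceil n^{2-\gamma_j}/2\rceil$, the last possibly shorter. Call the first point of a block its *head*.
3. Join the heads of consecutive blocks.
4. In each block with at least two points, join the head to the second point.
5. In each such block, build a comb of depth $j-1$ on the points other than the head.

**Output:** a tree rooted at point 1

---

**Lemma 2.** *Comb$(n,j)$ has degrees at most 3, and each gap is crossed by at most $j$ of its edges. Its edges $\{i,i'\}$ satisfy $\sum\sqrt{|i-i'|}\le5n$. For all $\mathbf x$,*

$$\sum_{i=1}^n(x_i-x_1)^2\le5n^{\gamma_j}\sum_{\text{edges }e}(\mathbf b_e^\top\mathbf x)^2. \tag{9}$$

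*Proof.* By induction, the root has degree at most 2 and all other points have degree at most 3. For $j\ge2$, a gap is crossed by at most one edge from step 3. It is also crossed by either one edge from step 4 or at most $j-1$ edges from step 5.

For $j=1$, (9) follows from Cauchy–Schwarz. For $j\ge2$, let $h$ be the head of the block containing $i$, and write

$$x_i-x_1=(x_h-x_1)+(x_{h+1}-x_h)+(x_i-x_{h+1}),$$

omitting the last two terms if $i=h$. This expresses $\mathbf x-x_1\mathbf 1$ as a sum of three vectors. Let $\Sigma_3,\Sigma_4,\Sigma_5$ be the sums of squared differences over the edges from steps 3, 4 and 5. The squared norms of the three vectors are at most

$$(n^2/b)\,\Sigma_3,\qquad(b-1)\,\Sigma_4,\qquad5(b-1)^{\gamma_{j-1}}\,\Sigma_5 .$$

The first bound holds because step 3 creates at most $n/b$ edges, and the last holds by induction. By the choice of $b$ and (8), the coefficients are at most $2n^{\gamma_j}$, $\frac12n^{\gamma_j}$ and $\frac52n^{\gamma_j}$. The triangle and Cauchy–Schwarz inequalities now give (9).

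Finally, edges from steps 1 and 4 contribute at most $n$ in all to $\sum\sqrt{|i-i'|}$. The contribution of step 3 in any call is covered by charging $b^{-1/2}$ to each point of that call. A nested call has block size at most $\lceil(b-1)/2\rceil\le b/2$. Each point is therefore charged at most $\sum_{k\ge0}2^{-k/2}<4$. $\square$

### B. Backbones

Order the nodes so that consecutive distances sum to at most $2W_T$. A preorder traversal of a minimum spanning tree achieves this. Given an integer $1\le s\le N$, cut the order into $m=\lfloor N/s\rfloor$ consecutive clusters $U_\alpha$ with $s\le|U_\alpha|<2s$. The root $r_\alpha$ is the first node of $U_\alpha$.

**Lemma 3.** *If $m\ge2$, there is a family of hyperedges on the roots whose contribution to (1) is at least $\min_z\sum_\alpha(x_{r_\alpha}-z)^2$. It can be chosen as either*

*(a) one hyperedge, of length at most $W_S/s+2W_T$; or*

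*(b) two-member hyperedges of total length $\lesssim\Phi/s+W_T$, with degrees bounded by an absolute constant.*

*Proof.* See Appendix C. $\square$

Option (a) is a single dedicated FC. By (5), it suffices for every metric of negative type. The resulting designs are explicit and have node degrees at most 3.

## V. TRADE-OFF BETWEEN LENGTH AND ITERATIONS

### A. Arbitrary networks

**Theorem 1.** *For every finite metric, the following hold.*

*(a) Every design has $W\ge W_T$ and $K\ge\frac12\sqrt{\kappa_F\Phi/W}$.*

*(b) For every real $s\ge1$, some design of bounded degree has*

$$W\lesssim W_T\log\log(4s)+\Phi/s,\qquad K\lesssim\sqrt{\kappa_Fs}. \tag{10}$$

*(c) There is an absolute constant $C_0$ such that, for every budget $w\ge C_0JW_T$,*

$$\min_{W(\mathcal H)\le w}K(\mathcal H)\asymp\sqrt{\kappa_F\,(1+\Phi/w)}.$$

*Proof.* (a) The links connect all nodes, so $W\ge W_T$. Apply (3) to each coordinate of a maximizer of (4) and add. This gives $\lambda\Phi\le W$, and (6) completes the argument.

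(b) Replace $s$ by $\min\{\lfloor s\rfloor,N\}$ and form the clusters. On each cluster build a comb of depth $j=\lceil\log\log(4s)\rceil$. If $m\ge2$, add the backbone of Lemma 3(b). An edge is no longer than the sum of the gaps it crosses, so the combs have total length at most $2jW_T$. This proves the length bound.

A cluster has $n<2s$ points and $2^j-1\ge\log(2s)$. Hence $n^{\gamma_j}\le2n\le4s$. By (9) and Lemma 3,

$$\mathbf x^\top\boldsymbol\Pi\mathbf x\le2\sum_\alpha\sum_{i\in U_\alpha}(x_i-x_{r_\alpha})^2+4s\min_z\sum_\alpha(x_{r_\alpha}-z)^2\le80s\,\mathbf x^\top\mathcal L\mathbf x .$$

Thus $\lambda\ge1/(80s)$. Since $\Lambda\le d_{\max}$ is bounded, (6) gives the bound on $K$.

(c) The lower bound follows from (a) and (7). For the upper bound, let $A$ be the constant in the length bound of (10). Take $C_0=2A$ and $s=\max\{1,2A\Phi/w\}$. Then $s\le2\chi$, so $W\le AJW_T+w/2\le w$. $\square$

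### B. Small budgets on the line

The restriction on the budget in Theorem 1(c) cannot be dropped. If all links near an interval are short, a slowly varying vector on it has a small Rayleigh quotient. If some link is long, it uses up budget over a stretch of nodes that it does not serve. The next lemma iterates this alternative.

Given a loopless multigraph on consecutive integers, call an edge *relevant* to $[a,b]$ if it has an endpoint strictly between $a$ and $b$.

**Lemma 4.** *Let $m=b-a\ge2$ and $q\ge1$ be integers. Suppose that each gap of $[a,b]$ is crossed by at most $q$ relevant edges. Then some $\mathbf x\ne\mathbf 0$, supported strictly between $a$ and $b$, satisfies*

$$\sum_e(\mathbf b_e^\top\mathbf x)^2\le14\,q\,m^{-\gamma_q}\|\mathbf x\|^2 .$$

*Proof.* We use induction on $q$. Only relevant edges contribute to the sum. Let $n_e$ be the number of gaps of $[a,b]$ crossed by a relevant edge $e$, so that $\sum_en_e\le qm$.

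Suppose first that every $n_e$ is at most $m^{2-\gamma_q}$. Take $x_i=\min\{i-a,b-i\}$ on $[a,b]$, and zero elsewhere. Then

$$\sum_e(\mathbf b_e^\top\mathbf x)^2\le\sum_en_e^2\le q\,m^{3-\gamma_q}.$$

Moreover, $\|\mathbf x\|^2$ equals $(m^3+2m)/12$ for even $m$ and $(m^3-m)/12$ for odd $m$. Both are at least $m^3/14$, which proves the claim in this case.

Otherwise, some relevant edge has $n_e>m^{2-\gamma_q}\ge1$. The gaps of $[a,b]$ that it crosses form an interval $[a',b']$ of length $n_e\ge2$. The edge $e$ is not relevant to $[a',b']$, while every edge relevant to $[a',b']$ is relevant to $[a,b]$. So each gap of $[a',b']$ is crossed by at most $q-1$ edges relevant to $[a',b']$.

If $q=1$, the interior points of $[a',b']$ are isolated, and the indicator of one of them suffices. If $q\ge2$, induction and (8) give a Rayleigh quotient of at most

$$14(q-1)\,n_e^{-\gamma_{q-1}}\le14q\,m^{-\gamma_q}.\qquad\square$$

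**Theorem 2.** *Consider the line of $N$ nodes and an integer $j\ge1$. Put $\theta_j:=2^{j-1}/(2^j-1)$.*

*(a) Some design has $W\le j(N-1)$ and $K\le93\sqrt{\kappa_F}\,N^{\theta_j}$.*

*(b) If $1\le c<j+1$, every design with $W\le c(N-1)$ has*

$$K\ge\frac1{32}\sqrt{\frac{\kappa_F}{j}}\left(\frac{j+1-c}{j}\,(N-1)\right)^{\theta_j}. \tag{11}$$

*For fixed $c\ge1$, the least halving time within the budget $c(N-1)$ is therefore $\Theta(\sqrt{\kappa_F}\,N^{\theta_{\lfloor c\rfloor}})$, with constants that depend only on $c$.*

*Proof.* (a) Use Comb$(N,j)$. Lemma 2 gives the length bound, $\Lambda\le3$ and $\lambda\ge N^{-\gamma_j}/10$. Now apply (6), noting that $\gamma_j=2\theta_j$.

(b) Call a gap *light* if at most $j$ links cross it, and let $n$ be the number of light gaps. Every gap is crossed at least once, and the crossing numbers sum to $W$. Hence $n+(j+1)(N-1-n)\le c(N-1)$, that is,

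$$n\ge\frac{j+1-c}{j}\,(N-1)>0 .$$

By (6), it suffices to show that $\lambda\le252\,j\,n^{-\gamma_j}$. We use the fact that a vector supported on at most $N/2$ nodes has $\mathbf x^\top\boldsymbol\Pi\mathbf x\ge\|\mathbf x\|^2/2$.

If $n\le3$, insert into (3) the indicator of the smaller side of a light gap. This gives $\lambda\le2j$, which is enough.

If $n\ge4$, contract all gaps that are not light, and discard loops. The links become a multigraph on $0,\dots,n$ in which each gap is crossed at most $j$ times. Let $m=\lfloor n/2\rfloor\ge n/3$. The interior of at least one of $[0,m]$ and $[m,2m]$ represents at most $N/2$ original nodes.

Apply Lemma 4 to that interval, and give each original node the value of its contracted vertex. This preserves the differences along links and does not decrease the norm. By (3),

$$\lambda\le28\,j\,m^{-\gamma_j}\le252\,j\,n^{-\gamma_j}.\qquad\square$$

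**Example 1.** Fix $\kappa_F$. With a budget of $1.99$ times the length of the line, every design needs $\Omega(N)$ iterations, as D-CADMM does. With twice the length, order $N^{2/3}$ suffices: cut the line into paths of about $N^{2/3}$ nodes and join their first nodes in a chain. No budget up to $2.99$ times the length improves this order, whatever the number and sizes of the FCs.

### C. The sweet spot

Let $\Gamma^\star:=\min_{\mathcal H}W(\mathcal H)K(\mathcal H)$ be the least total communication.

**Theorem 3.** *For every finite metric,*

$$\tfrac12\sqrt{\kappa_FW_T\Phi}\ \le\ \Gamma^\star\ \lesssim\ \sqrt{\kappa_FW_T\Phi\,J}. \tag{12}$$

*Each bound is attained up to a constant factor:*

*(a) On the line with $N\ge4$ nodes, $\Gamma^\star\asymp\sqrt{\kappa_F}\,N^{3/2}\sqrt{\log\log N}$.*

*(b) On the $n\times n$ grid, with $N=n^2$ and $n$ a power of two, $\Gamma^\star\asymp\sqrt{\kappa_F}\,N^{5/4}$.*

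*Proof.* Theorem 1(a) gives

$$WK\ge\tfrac12\sqrt{\kappa_FW\Phi}, \tag{13}$$

and $W\ge W_T$ yields the lower bound in (12). For the upper bound, use (10) with $s=\max\{1,\chi/J\}$. Since $s\le2\chi$ and $J\lesssim\chi$, we obtain $W\lesssim JW_T$ and $K\lesssim\sqrt{\kappa_F\chi/J}$.

(a) Here $W_T=N-1$, and $\Phi\asymp N^2$ by (5). The upper bound is therefore (12). For the lower bound, take any design and put $c=W/(N-1)\ge1$. If $c\ge\frac14\log\log N$, then (13) suffices.

Otherwise, apply (11) with $j=\lceil2c\rceil$. Then $j\le3c$, $(j+1-c)/j\ge\frac12$ and $2^j\le2\sqrt{\log N}$. Consequently,

$$WK\gtrsim\sqrt{\kappa_Fc}\;N^{1+\theta_j}\ge\sqrt{\kappa_F}\,N^{3/2}\,2^{\frac14\sqrt{\log N}}\gtrsim\sqrt{\kappa_F}\,N^{3/2}\sqrt{\log\log N}.$$

(b) Here $W_T=N-1$ and $\Phi\asymp W_S\asymp Nn$, so (12) gives the lower bound. For the upper bound, number the nodes along the Hilbert curve. In this order, consecutive aligned blocks of $4^k$ indices fill squares of side $2^k$ that share a side. Taking the least $k\ge0$ with $|i-i'|\le4^k$ gives, for $i\ne i'$,

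$$\ell(i,i')\le3\cdot2^k\le6\sqrt{|i-i'|}.$$

Use this order in the proof of Theorem 1(b), with $s=n$ and the backbone of Lemma 3(a). By Lemma 2, the combs have total length at most $30N$. The backbone has length $O(N)$, and $K\lesssim\sqrt{\kappa_Fn}$. $\square$

### D. Comparison with existing architectures

Call a design *one-hop* if each hyperedge lies in the closed neighborhood of some node. D-CADMM is one-hop, and so is every placement of the virtual FCs used for in-network acceleration in [10].

**Proposition 1.** *(a) On the line, with $n:=N$, and on the $n\times n$ grid, C-CADMM and all one-hop designs have $WK\gtrsim\sqrt{\kappa_F}\,Nn$.*

*(b) On the line, a design made of the $N-1$ line edges and $B\ge1$ further hyperedges has $WK\gtrsim\sqrt{\kappa_F}\,N^2/B$.*

*Proof.* See Appendix D. $\square$

C-CADMM has $\kappa_G=1$, and D-CADMM has $\kappa_G\asymp n^2$ on these networks. By (6), both attain the order in part (a). Table I collects the results.

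TABLE I
ORDER OF TOTAL COMMUNICATION, DIVIDED BY $\sqrt{\kappa_F}$

| Design | Line | Square grid (side a power of two) |
|---|---|---|
| C-CADMM | $N^2$ | $N^{3/2}$ |
| D-CADMM | $N^2$ | $N^{3/2}$ |
| Best one-hop design | $N^2$ | $N^{3/2}$ |
| Best H-CADMM design | $N^{3/2}\sqrt{\log\log N}$ | $N^{5/4}$ |

*Remark 2.* The lower bounds are limits of recursion (2), and not of all distributed algorithms. They allow FCs of any size, nodes of any degree, and repeated hyperedges if each copy is paid for. They do not cover weights that are free of charge, as in [9], or relays that add up messages on the way to an FC.

## VI. CONCLUSION AND FUTURE WORK

With links priced by length, unweighted H-CADMM can use polynomially less communication than both classical methods, as the line and the grid show. Its least total communication is given by (12) on every network. On the line, the optimum is attained by a hierarchy of doubly logarithmic depth, and the corresponding factor in the cost is unavoidable.

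We have not determined where an arbitrary metric lies between the two sides of (12). That question, and the corresponding trade-off with free weights, are left open here.

## APPENDIX A
## PROOF OF LEMMA 1

Put $\mathbf g^k:=(\nabla F(\mathbf x^k)-\nabla F(\mathbf x^\star))/\rho$. Recursion (2) is equivalent to

$$\mathbf S(\mathbf u^{k+1}-\mathbf u^k)=-\mathbf Q\mathbf v^{k+1}-\mathbf g^{k+1},\qquad\mathbf v^{k+1}-\mathbf v^k=\mathbf Q\mathbf u^{k+1}, \tag{14}$$

with $\mathbf v^k\perp\mathbf 1$. Each step has a unique solution.

*Upper bound.* Drop the superscript $k+1$, and write $\mathbf d:=\mathbf u-\mathbf u^k$. Expanding the squares and using (14) gives

$$V_k-V_{k+1}=2\mathbf u^\top\mathbf g+\|\mathbf d\|_{\mathbf S}^2+\|\mathbf v-\mathbf v^k\|^2 . \tag{15}$$

Strong convexity and cocoercivity give

$$\|\mathbf u\|^2\le(\rho/\sigma)\,\mathbf u^\top\mathbf g,\qquad\|\mathbf g\|^2\le(L/\rho)\,\mathbf u^\top\mathbf g. \tag{16}$$

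In particular, $V_k$ is nonincreasing for every $\rho$.

Define $X_k:=(\mathbf S\mathbf u^k)^\top\mathbf Q^+\mathbf v^k$, which satisfies $|X_k|\le\frac12\sqrt{\kappa_G}\,V_k$. By (14),

$$X_{k+1}-X_k=-\|\mathbf v\|^2-\mathbf g^\top\mathbf Q^+\mathbf v+(\mathbf S\mathbf u^k)^\top\boldsymbol\Pi\mathbf u .$$

The second term is at most $\frac12\|\mathbf v\|^2+\|\mathbf g\|^2/(2\lambda)$. Since $\|\mathbf S\mathbf u^k\|\le\Lambda\|\mathbf u\|+\sqrt\Lambda\|\mathbf d\|_{\mathbf S}$, the third is at most $\frac32\Lambda\|\mathbf u\|^2+\frac12\|\mathbf d\|_{\mathbf S}^2$. Rearranging and adding $\|\mathbf u\|_{\mathbf S}^2\le\Lambda\|\mathbf u\|^2$ yields

$$V_{k+1}\le2(X_k-X_{k+1})+\|\mathbf g\|^2/\lambda+4\Lambda\|\mathbf u\|^2+\|\mathbf d\|_{\mathbf S}^2 .$$

Let $a:=\sqrt{\kappa_F\kappa_G}$. For the stated $\rho$, both $L/(\rho\lambda)$ and $4\Lambda\rho/\sigma$ equal $2a$. Hence (15) and (16) imply

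$$V_{k+1}\le2(X_k-X_{k+1})+(2a+1)(V_k-V_{k+1}).$$

Summing and using monotonicity gives $kV_k\le(2\sqrt{\kappa_G}+2a+1)V_0\le(4a+1)V_0$. Therefore $K\le\lceil16a+4\rceil$.

*Lower bound.* Fix $\rho$ and let all costs be $hx^2/2$. Then $\mathbf g^k=(h/\rho)\mathbf u^k$, and (14) is linear in $\mathbf q^k:=(\mathbf u^k,\mathbf v^k)$. Write $|\cdot|$ for the seminorm with $|\mathbf q^k|^2=V_k$.

The differences $\mathbf q^{k+1}-\mathbf q^k$ also solve (14), so their seminorms do not increase. Thus $|\mathbf q^k|\ge|\mathbf q^0|-k|\mathbf q^1-\mathbf q^0|$. Since $|\mathbf q^0|\ge|\mathbf q^1|$, halving requires

$$k\ge\frac{|\mathbf q^1|}{2\,|\mathbf q^1-\mathbf q^0|}.$$

We exhibit two solutions of the first step of (14).

- Take $h=L$ and a unit eigenvector $\mathbf w$ of $\mathcal L$ for $\lambda$. Set $\mathbf u^0=\mathbf u^1=\mathbf w$, $\mathbf v^1=-L\mathbf w/(\rho\sqrt\lambda)$ and $\mathbf v^0=\mathbf v^1-\sqrt\lambda\,\mathbf w$. This gives $k\ge L/(2\rho\lambda)$.
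- Take $h=\sigma$ and $\eta=\sigma/(\rho\bar d)$. Set $\mathbf u^0=(1+\eta)\mathbf 1$, $\mathbf u^1=\mathbf 1$ and $\mathbf v^0=\mathbf v^1=\mathbf Q^+(\eta\mathbf S\mathbf 1-\sigma\mathbf 1/\rho)$. The vector in parentheses is orthogonal to $\mathbf 1$, because $\mathbf 1^\top\mathbf S\mathbf 1=N\bar d$. This gives $k\ge\rho\bar d/(2\sigma)$.

The product of the two bounds is $\kappa_F\bar d/(4\lambda)$ for every $\rho$, which proves (6).

*Slow modes.* For $t>0$, let $\mu_1(t)\le\mu_2(t)$ be the two smallest eigenvalues of $t\mathbf S+\mathcal L/t$. Suppose one of them equals $h/\rho$, with eigenvector $\mathbf u^0$. Then $\mathbf u^k=(1+t)^{-k}\mathbf u^0$ and $\mathbf v^k=-\mathbf Q\mathbf u^k/t$ solve (14).

Put $t_0:=\sqrt{2\lambda/\kappa_F}\le1$, and suppose that this never happens for $t\le t_0$ and $h\in\{\sigma,L\}$. As $t\to0$, we have $\mu_1\to0$ and $\mu_2\to\infty$. By continuity,

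$$\sigma/\rho>\mu_1(t_0)\ge t_0,\qquad L/\rho<\mu_2(t_0)\le t_0\Lambda+\lambda/t_0 .$$

Here we used $t_0\mathbf S+\mathcal L/t_0\succeq t_0\mathbf D\succeq t_0\mathbf I$ and Weyl's inequality. Dividing gives $\kappa_F<\Lambda+\kappa_F/2$, which contradicts $\kappa_F\ge2d_{\max}$. $\square$

## APPENDIX B
## PROOF OF (5)

For vectors feasible in (4) and any $p$, we have $\sum_i\|\boldsymbol\phi_i\|^2\le\sum_i\|\boldsymbol\phi_i-\boldsymbol\phi_p\|^2\le\sum_i\ell(i,p)$. Hence $\Phi\le W_S$. For a metric of negative type, all distance constraints can hold with equality, so $\Phi\ge\frac1{2N}\sum_{i,i'}\ell(i,i')\ge W_S/2$.

In Gram form, (4) maximizes $\operatorname{tr}(\boldsymbol\Pi\mathbf X)$ subject to $\mathbf X\succeq\mathbf 0$ and $\mathbf b_e^\top\mathbf X\mathbf b_e\le\ell_e$ for all pairs $e$. A small multiple of $\mathbf I$ is strictly feasible. By semidefinite duality, there are $a_e\ge0$ with

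$$\mathbf A:=\sum_ea_e\mathbf b_e\mathbf b_e^\top\succeq\boldsymbol\Pi,\qquad\sum_ea_e\ell_e=\Phi. \tag{17}$$

Join all pairs at distance at most $t$, and let $n(t)$ be the number of resulting components $U$. Applying (17) to their indicators gives

$$\sum_{e:\,\ell_e>t}a_e\ge\frac12\sum_U|U|\Big(1-\frac{|U|}N\Big)\ge\frac{n(t)-1}2 .$$

Kruskal's algorithm shows that $W_T=\int_0^\infty(n(t)-1)\,dt$. Integrating over $t$ gives $\Phi\ge W_T/2$. $\square$

## APPENDIX C
## PROOF OF LEMMA 3

Let $\tau_\alpha$ be the sum of consecutive distances inside $U_\alpha$. Then $\sum_\alpha\tau_\alpha\le2W_T$, and every node of $U_\alpha$ is within $\tau_\alpha$ of $r_\alpha$.

(a) Let $p$ attain $W_S$, and take one hyperedge containing all roots. Averaging the triangle inequality gives $\ell(r_\alpha,p)\le\tau_\alpha+\frac1s\sum_{i\in U_\alpha}\ell(i,p)$. Summing over $\alpha$ proves the claim.

(b) We construct a fractional backbone and then round it.

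*Fractional backbone.* With $\mathbf A$ from (17), let $\mathbf P:=\exp(-\mathbf A)$. This matrix is symmetric and stochastic, and $\mathbf I-\mathbf P\succeq\frac12\boldsymbol\Pi$. It is the time-one transition matrix of the Markov chain with jump rates $a_e$.

Started from the uniform distribution, this chain travels an expected distance $2\Phi/N$ in unit time. Its expected displacement is $\frac2N\sum_{i<i'}P_{ii'}\ell(i,i')$. The triangle inequality therefore gives $\sum_{i<i'}P_{ii'}\ell(i,i')\le\Phi$.

For the rest of the proof, $e=\{\alpha,\beta\}$ ranges over pairs of distinct clusters, and $\ell_e:=\ell(r_\alpha,r_\beta)$. Define

$$p_e:=\frac1s\sum_{i\in U_\alpha,\ i'\in U_\beta}P_{ii'},\qquad\mathbf R:=\sum_ep_e\mathbf b_e\mathbf b_e^\top\in\mathbb R^{m\times m}.$$

The diagonal entries of the Laplacian $\mathbf R$ are at most 2, so $\|\mathbf R\|\le4$. Testing $\mathbf I-\mathbf P$ on vectors that are constant on clusters, and using $|U_\alpha|\ge s$, gives $\mathbf R\succeq\frac12\boldsymbol\Pi$. Moving each endpoint to its root gives

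$$\sum_ep_e\ell_e\le\Phi/s+2\sum_\alpha\tau_\alpha\le Z:=\Phi/s+4W_T .$$

*Rounding.* We use the following theorem of Kyng, Luh and Song [7, Theorem 1.4]. Let $\xi_e$ be finitely many independent real random variables with finite support, and let $\mathbf w_e$ be real vectors. Then there are values $\varepsilon_e$ in the supports of the $\xi_e$ such that

$$\Big\|\sum_e(\varepsilon_e-\mathbb E\xi_e)\mathbf w_e\mathbf w_e^\top\Big\|\le4\,\Big\|\sum_e\operatorname{Var}(\xi_e)(\mathbf w_e\mathbf w_e^\top)^2\Big\|^{1/2}. \tag{18}$$

Take $\mathbf w_e:=(\mathbf b_e,\sqrt{\ell_e/Z})\in\mathbb R^{m+1}$. Since $\ell_e\le W_T\le Z$, we have $\|\mathbf w_e\|^2\le3$. The positive semidefinite matrix $\sum_ep_e\mathbf w_e\mathbf w_e^\top$ has diagonal blocks of norms at most 4 and 1. Its norm is therefore at most 5.

Let $\xi_e$ take values in $\{\lfloor4000p_e\rfloor,\lceil4000p_e\rceil\}$ with mean $4000p_e$. Its variance is at most its mean. The right side of (18) is then at most $4\sqrt{60000}<1000$.

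Join $r_\alpha$ and $r_\beta$ by $\varepsilon_e$ two-member hyperedges. By the first diagonal block in (18), this multigraph has degrees at most 9000 and Laplacian at least $1000\,\boldsymbol\Pi$. Its contribution to (1) is half its Laplacian form, which is enough. By the last diagonal entry, its length is at most $5000Z$. $\square$

## APPENDIX D
## PROOF OF PROPOSITION 1

(a) C-CADMM has $W=W_S\asymp Nn$, so (7) applies. For a one-hop design, let $x_i$ be the first coordinate of node $i$. In (1), take $z$ to be the value at the center of the neighborhood containing the hyperedge. This gives $\mathbf x^\top\mathcal L\mathbf x\le N\bar d$, while $\mathbf x^\top\boldsymbol\Pi\mathbf x=N(n^2-1)/12$. Hence $\bar d/\lambda\ge(n^2-1)/12$. The claim follows from (6) and $W\ge N-1$.

(b) From the real interval $[1,N]$, remove all points at distance less than $N/(8B)$ from the hosts of the $B$ added hyperedges. At most $B+1$ intervals remain, of total length at least $N/4$.

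Each member of an added hyperedge that lies in these intervals contributes at least $N/(8B)$ to $W$. There are thus at most $8BW/N$ such members. Since $W\ge N/2$, cutting at them leaves at most $12BW/N$ pieces. Some open interval of length

$$R:=\frac{N^2}{48BW}\le\frac N{24}$$

therefore contains no member of an added hyperedge.

If $R\ge4$, its closure contains integers $a<b$ with $b-a\ge R/2\ge2$. Apply Lemma 4 with $q=1$ to the line edges on $[a,b]$. The resulting vector is supported on at most $N/2$ nodes and vanishes on all added hyperedges. Hence $\lambda\lesssim R^{-2}$, and (6) gives $K\gtrsim\sqrt{\kappa_F}\,R$. If $R<4$, the same bound follows from (7). Multiplying by $W$ completes the proof. $\square$
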